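\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Short Convergence Proof for the Aveiro Method Under Complete Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai and Qian proved that the Aveiro interpolants of any function in a reproducing kernel Hilbert space converge to it in norm, provided that each new point minimizes the error. We prove this from the projection theorem alone, without estimating the progress made in a step and without first showing that the interpolants have a limit. We also include short proofs that the minimizing points exist and that the method applies to the Hardy and Paley-Wiener spaces. In the Paley-Wiener space, one integration by parts gives the boundary vanishing condition for derivative kernels of every order, where Mai and Qian obtained order zero.
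\end{abstract}

\section{Introduction}

We begin with the background on reproducing kernel Hilbert spaces (RKHS); see \cite{A}. Let $H=H_K(E)$ be a complex RKHS on a set $E$, and write $k_p=K(\cdot,\overline p)$, so that
\[
f(p)=\langle f,k_p\rangle,\qquad f\in H,\quad p\in E.
\]
Apart from this identity, our convergence proof uses only the projection theorem.

\begin{prop}\label{proj}
A closed subspace $M$ of a Hilbert space contains a unique point $u$ nearest to a given vector $f$. Among the points of $M$ it is characterized by $f-u\perp M$.
\end{prop}

The Aveiro method of Castro, Fujiwara, Rodrigues, Saitoh and Tuan \cite{C} interpolates $f$ at $p_1,\dots,p_n$ by a combination $f^*_{A_n}$ of the kernels at these points. The interpolants converge to $f$ if $\{p_j\}_{j=1}^\infty$ is a uniqueness set. Mai and Qian \cite{MQ} choose each point to minimize the error, using derivatives of the kernel when a point is repeated. This is the Aveiro Method Under Complete Dictionary (AMUCD). Their main theorem \cite[Theorem 2.2]{MQ} states that $f^*_{A_n}\to f$ for every $f\in H$, whether or not the chosen points form a uniqueness set.

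The same selection rule underlies Qian's Pre-Orthogonal Greedy Algorithm \cite{Q}, the stepwise projection algorithm \cite{BCDD}, and $f/P$-greedy interpolation \cite{AI,KS}. Two kinds of proof are closest to our subject. The first argues by contradiction, as in \cite{MQ} and \cite[Theorem 3.2]{Q}. In \cite{MQ} one constructs the limit of the interpolants, picks an unselected point $b$ at which it differs from $f$, and uses an auxiliary interpolant to bound the error at $b$ by a multiple of $\|f^*_{A_{n+1}}-f^*_{A_n}\|$. The second kind goes back to Jones \cite{J}. One derives and solves a recursive inequality for the errors, and then uses density; see \cite[(1.15) and Theorem 2.4]{BCDD}, and \cite{KS} for recent refinements. Both kinds rest on an estimate for a single step. If rates are not wanted, the shortest form of this approach that we know is to prove
\begin{equation}\label{old}
|f(b)-f^*_{A_n}(b)|^2\le \|k_b\|^2\bigl(\|f-f^*_{A_n}\|^2-\|f-f^*_{A_{n+1}}\|^2\bigr),
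\end{equation}
deduce pointwise convergence, and then upgrade it to norm convergence.

The proof below omits these three steps. We look directly at the closed span of all the selected kernels. By the selection rule, adjoining one more kernel cannot bring this space closer to $f$. The residual is therefore orthogonal to every kernel, and so it is zero. The devices involved are classical. Passing to the limit in an optimality inequality is familiar in optimization and has been used for other greedy algorithms (e.g.\ \cite{LLM}), and reading orthogonality as a minimum property goes back at least to Birkhoff \cite{B}. Our contribution is to apply them to the subspaces, which removes the need for any estimate on the interpolants. Like the theorem itself, the argument gives no rate.

In \S 2 we define AMUCD and prove the existence of minimizing points and the convergence theorem. These two proofs are independent of each other. In \S 3 we treat the Hardy and Paley-Wiener spaces.

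\section{Aveiro Method Under Complete Dictionary}

As in \cite{MQ}, let $E$ be a domain in $\mathbb C$ and let the map $p\mapsto k_p\in H$ be anti-holomorphic. The complete dictionary consists of the vectors
\[
k_p^{(m)}=\frac{\mathrm d^m k_p}{\mathrm d\overline p^{\,m}},\qquad p\in E,\quad m\ge0,
\]
which satisfy $\langle f,k_p^{(m)}\rangle=f^{(m)}(p)$. Given points $p_1,p_2,\dots$ of $E$, put
\[
m_j=\#\{i<j:p_i=p_j\},\qquad \widetilde k_j=k_{p_j}^{(m_j)},\qquad V_n=\spn\{\widetilde k_1,\dots,\widetilde k_n\}.
\]
The Aveiro interpolant is the element $f^*_{A_n}\in V_n$ determined by
\[
\langle f^*_{A_n},\widetilde k_j\rangle=\langle f,\widetilde k_j\rangle,\qquad j=1,\dots,n.
\]
In \cite{MQ} these equations are solved by inverting the Gram matrix $A_n$ of $\widetilde k_1,\dots,\widetilde k_n$. They say that $f-f^*_{A_n}\perp V_n$. Thus $f^*_{A_n}$ is well defined even if $A_n$ is singular, and
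\[
d_n:=\|f-f^*_{A_n}\|=\dist(f,V_n).
\]

For fixed $p_1,\dots,p_n$, let $V_n[p]$ be the space $V_{n+1}$ that results from taking $p_{n+1}=p$. The selection principle of AMUCD is
\begin{equation}\label{rule}
d_{n+1}=\min_{p\in E}\dist(f,V_n[p]).
\end{equation}
Note that $V_n[p]$ always contains both $V_n$ and $k_p$, because $k_p$ is adjoined at the first occurrence of $p$.

We first show that the minimum exists under the hypotheses of \cite[Lemma 2.1]{MQ}. Here $p\to\partial E$ means that $p$ leaves every compact subset of $E$. The Gram-Schmidt argument below replaces the cofactor expansions of \cite{MQ}. It is not new: it is suggested in a remark there, and is standard for the pre-orthogonal algorithm (see \cite{Q} and \cite[\S 3.4]{LQ}).

\begin{lem}\label{exist}
Fix $f\in H$ and $p_1,\dots,p_n$, and assume that $A_{n+1}$ is invertible for every choice of $p_{n+1}$. Put $e_p=k_p/\|k_p\|$, and suppose that
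\[
\lim_{p\to\partial E}\langle\varphi,e_p\rangle=0\qquad\text{for }\varphi=f,\widetilde k_1,\dots,\widetilde k_n.
\]
Then $\dist(f,V_n[p])$ tends to $d_n$ as $p\to\partial E$, and attains its minimum on $E$.
\end{lem}

\begin{proof}
Let $Q$ be the orthogonal projection onto $V_n^\perp$, and let $m(p)$ count the occurrences of $p$ among $p_1,\dots,p_n$. The vector $q_p=Qk_p^{(m(p))}$ is nonzero and $V_n[p]=V_n\oplus\mathbb Cq_p$. Hence
\[
\dist(f,V_n[p])^2=d_n^2-\gamma(p)^2,\qquad \gamma(p)=\frac{|\langle f,q_p\rangle|}{\|q_p\|}.
\]
As $p\to\partial E$, we eventually have $m(p)=0$. Also, the projection $e_p-Qe_p$ of $e_p$ onto the finite-dimensional space $V_n$ tends to $0$ by hypothesis. So $\gamma(p)=|\langle f,Qe_p\rangle|/\|Qe_p\|\to0$.

Next fix $a\in E$ and let $m=m(a)$. Since $Qk_a^{(j)}=0$ for $j<m$, Taylor's formula gives
\[
q_p=Qk_p=\frac{(\overline p-\overline a)^m}{m!}\bigl(q_a+o(1)\bigr),\qquad p\to a,\quad p\ne a.
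\]
The scalar factor cancels in $\gamma(p)$, so $\gamma$ is continuous at $a$. Being continuous, nonnegative and vanishing at the boundary, $\gamma$ attains its maximum.
\end{proof}

We now prove the main theorem.

\begin{thm}\label{main}
Let $f\in H$, and let $\{p_j\}_{j=1}^\infty$ satisfy \eqref{rule} for all $n\ge1$. Then
\[
\lim_{n\to\infty}\|f-f^*_{A_n}\|=0.
\]
\end{thm}

\begin{proof}
Let $V=\bigcup_nV_n$, let $u$ be the point of $\overline V$ nearest to $f$, and put $g=f-u$. Since the spaces $V_n$ increase, $d_n$ decreases to $\dist(f,V)=\|g\|$.

Fix $b\in E$ and $c\in\mathbb C$. Each $v\in V$ lies in some $V_n$, and then $v+ck_b\in V_n[b]$. By \eqref{rule},
\[
\|g\|\le d_{n+1}\le\|f-v-ck_b\|.
\]
Letting $v\to u$ gives $\|g\|\le\|g-ck_b\|$. Thus $0$ is the point of $\mathbb Ck_b$ nearest to $g$, which means that $g(b)=\langle g,k_b\rangle=0$. As $b$ is arbitrary, $g=0$.
\end{proof}

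\begin{remark}
(1) The proof uses neither analyticity, nor invertibility of $A_n$, nor a boundary condition. It needs only that the $V_n$ increase and that the nonincreasing sequence $\delta_n=\inf_b\dist(f,V_n+\mathbb Ck_b)$ satisfies $\lim\delta_n\ge\lim d_n$. It therefore also covers weak selection as in \cite{Q}, where
\[
d_n^2-d_{n+1}^2\ge\rho^2(d_n^2-\delta_n^2)
\]
for a fixed $\rho\in(0,1]$, because the left side tends to $0$.

(2) Unlike \eqref{old}, the argument does not depend on the Pythagorean identity. Let $X$ be a reflexive Banach space whose norm is G\^ateaux differentiable away from $0$, and let $\{k_b\}$ be any family with dense span. Suppose that subspaces $V_n$ increase and that $\dist(f,V_{n+1})\le\dist(f,V_n+\mathbb Ck_b)$ for all $n$ and $b$. A nearest point $u$ exists by reflexivity, and the same lines give $\|g\|\le\|g-ck_b\|$. If $g\neq0$, the derivative of the norm at $g$ would vanish on every $ck_b$, hence on $X$, although its value on $g$ is $\|g\|$. So $\dist(f,V_n)\to0$ here too.
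\end{remark}

\section{Applications}

We say that $H$ satisfies the boundary vanishing condition (BVC) of order $m$ if
\begin{equation}\label{bvc}
\lim_{z\to\partial E}\frac{|f^{(m)}(z)|}{\|k_z^{(m)}\|}=0\qquad\text{for every }f\in H.
\end{equation}
Order zero is the weak BVC of \cite{MQ}. If it holds and the complete dictionary is linearly independent, then Lemma \ref{exist} applies at every step. The functionals $f\mapsto f^{(m)}(z)/\|k_z^{(m)}\|$ have norm one, so it suffices to check \eqref{bvc} on a dense set.

\subsection{Hardy space}

The space $H^2(\mathbb D)$ has the orthonormal basis $\{w^j\}_{j\ge0}$ and the kernel $k_z(w)=(1-\overline zw)^{-1}$. Its complete dictionary is linearly independent, since a polynomial can take any finite set of prescribed values and derivatives. The next lemma is \cite[Lemma 3.2]{MQ}. We use polynomials as is done there, but replace the integral estimate for the kernel by a geometric series.

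\begin{lem}\label{hardy}
The space $H^2(\mathbb D)$ satisfies the BVC of every order $m\ge0$.
\end{lem}

\begin{proof}
We have
\[
\|k_z^{(m)}\|^2=\sum_{j\ge0}\Bigl(\frac{(j+m)!}{j!}\Bigr)^2|z|^{2j}\ge\frac1{1-|z|^2}.
\]
If $f$ is a polynomial, then $f^{(m)}$ is bounded on $\mathbb D$, so the limit in \eqref{bvc} is $0$. Polynomials are dense.
\end{proof}

\subsection{Paley-Wiener space}

Let $h>0$ and $I=(-\pi/h,\pi/h)$. The space $W(\pi/h)$ consists of the entire functions
\[
f(z)=\frac1{2\pi}\int_IF(t)e^{-izt}\,dt,\qquad F\in L^2(I),
\]
with the norm of $L^2(\mathbb R)$. By Plancherel's theorem, $F\mapsto f$ is unitary from $L^2(I,dt/2\pi)$ onto $W(\pi/h)$. It sends $(it)^me^{i\overline zt}$ to $k_z^{(m)}$. Exponential monomials are linearly independent on an interval, so the complete dictionary is linearly independent.

The case $m=0$ of the next lemma is \cite[Lemma 3.4]{MQ}, where large and bounded imaginary parts are treated separately. The full BVC is left undecided there.

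\begin{lem}\label{pw}
The space $W(\pi/h)$ satisfies the BVC of every order $m\ge0$.
\end{lem}

\begin{proof}
By density we may take $F\in C_c^\infty(I\setminus\{0\})$. Then $G=t^{-m}(t^mF)'$ belongs to $L^2(I)$; let $g\in W(\pi/h)$ be its transform. Integration by parts gives
\[
g^{(m)}(z)=\frac{(-i)^m}{2\pi}\int_I(t^mF)'(t)\,e^{-izt}\,dt=iz\,f^{(m)}(z).
\]
Since $|g^{(m)}(z)|\le\|g\|\,\|k_z^{(m)}\|$, the quotient in \eqref{bvc} is at most $\|g\|/|z|$. This tends to $0$ as $|z|\to\infty$.
\end{proof}

Consequently, for every $f$ in $H^2(\mathbb D)$ or $W(\pi/h)$, the minimum in \eqref{rule} is attained at each step by Lemma \ref{exist}, and every resulting sequence of interpolants converges to $f$ in norm by Theorem \ref{main}.

\end{document}
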